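# A 3/2 law for the noise amplification of LASSO direction-of-arrival estimation with separated sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the LASSO for Direction Of Arrival (DOA) estimation with a uniform linear array of $m$ sensors, $m$ odd, and a uniform grid of $N=Fm$ electrical angles, $F\ge16$. The $n$ sources are separated by $8\pi/(m+1)$ if the sensors are weighted by a Parzen window, or by a large constant times $\log(2n)/m$ if they are not weighted. For sources on the grid and noise of normalized Euclidean norm at most $\varepsilon$, the known uniform bounds on the $\ell_1$ error grow like $F^2$. We prove that the LASSO with tolerance $\delta\ge\varepsilon$ has error at most $C\sqrt n\,(F\delta+F^2\varepsilon^2/\delta)$, for arbitrary waveforms. A suitable tolerance gives $C\varepsilon F\sqrt{n\min(F,n)}$, which lowers the exponent from $2$ to $3/2$. For $n\ge4$, a large integer $F$ and sufficiently many sensors, no choice of the regularization parameter does better, up to a constant with the window and up to a factor of order $\log(2n)$ without it. We also obtain large array consistency in white Gaussian noise for fixed sources off the grid, when $m\ll N\ll m^{3/2}/\sqrt{\log m}$.

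**Keywords:** DOA, LASSO, Consistency analysis, Regularization parameter, Super-resolution factor.

## 1 INTRODUCTION

The directions of far field sources can be estimated by placing a fine grid over the angles and fitting the array data with an $\ell_1$ penalty (Malioutov *et al.* 2005). Two consistency theorems for this method are given in (Panahi 2010), both for a fixed grid containing the true directions. Theorem 8 there concerns a growing number of sensors. Theorem 9 shows that, for one snapshot and under a strict null space condition, the $\ell_1$ error vanishes with the noise. Its constant involves a null space margin that is not evaluated. It therefore leaves open how the error depends on the grid and on the regularization parameter.

The relevant measure of the grid is the super-resolution factor $F=N/m$. For $m=2f_c+1$ and sources separated by $2/f_c$ cycles, Theorem 1.5 of (Candès and Fernandez-Granda 2014) bounds the error by $CF^2$ times the noise level. The localization estimates in (Fernandez-Granda 2013, Azaïs *et al.* 2015, Tang *et al.* 2015) control a second moment of the estimate, which on a grid again gives $F^2$. For separated positive sources, (Morgenshtern and Candès 2016) has an upper bound of order $F^2$ and a lower bound of order $F$.

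Linear behavior is known under further restrictions. The thin grid analysis in (Duval and Peyré 2015) treats a fixed nondegenerate signal at low noise, with constants depending on the signal. The gridless analysis in (Li and Tang 2020) uses a window, separation $2.5009/f_c$, and conditions on the Signal to Noise Ratio (SNR) and the dynamic range.

Our main result, Theorem 2, is a high SNR bound that is uniform over separated sources on the grid and explicit in the tolerance $\delta$. Theorem 3 gives the corresponding lower bounds. With the window, for a large integer $F$, $n\ge F$ and sufficiently large $m$, the worst case errors have the following exact orders.

| Estimator | Worst case $\ell_1$ error |
|---|---|
| LASSO with $\delta=\varepsilon$ | $\varepsilon\sqrt n\,F^{2}$ |
| LASSO with the best parameter, $\delta\asymp\varepsilon\sqrt F$ | $\varepsilon\sqrt n\,F^{3/2}$ |
| Best possible estimator | $\varepsilon\sqrt n\,F$ |

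We assume separation, which is stronger than the null space condition. With the window, $2/f_c$ suffices, but we do not reach the value $1.26/f_c$ of (Fernandez-Granda 2016). Without the window the programs are those of (Panahi 2010), and we need an additional logarithm in the separation. Our noise bound is Euclidean, and we claim no exponent $3/2$ for the larger $\ell_1$ noise class of (Candès and Fernandez-Granda 2014).

## 2 NOTATION

| Symbol | Meaning |
|---|---|
| $m=2M-1\ge3$ | number of sensors |
| $n$, $T$ | numbers of sources and snapshots |
| $N$, $F=N/m\ge16$ | number of grid points, super-resolution factor |
| $\phi$, $u$ | electrical angle and its scaled version |
| $e_u$ | unit point mass at $u$ |
| $\lambda$, $\delta$ | regularization parameter and tolerance |
| $S(u)$ | $\sin u/u$ |

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they have a subscript. On $\mathbb C^T$ we use the real inner product $\langle v,v'\rangle=\frac1T\operatorname{Re}\sum_t v(t)\overline{v'(t)}$ and its norm $|v|$.

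## 3 SPARSE MODELING

### 3.1 Data Model

With the phase reference at the central sensor, the data are

$$x_q=\sum_{j=1}^n e^{\mathrm iq\phi_j}s_j+z_q\in\mathbb C^T,\qquad |q|<M,$$

where $s_j\ne0$ is the waveform of source $j$ and $z$ is the noise. We measure data in the norm $\|x\|^2=\sum_q w_q|x_q|^2$.

**Definition 1.** We consider two designs. Each specifies the weights, a scale $b$, a loss factor $L$, and the meaning of *separated*. Angular distances are taken modulo $2\pi$.

- **Design U.** Here $w_q=1/m$, $b=\sqrt{m^2-1}/4$ and $L=\log(2n)$. Separated sources are at distance at least $C_0L/m$, where $C_0$ is a sufficiently large absolute constant.
- **Design P.** Here $w_q=\frac4{3M}W(q/M)$, $b=M/4$ and $L=1$. The Parzen window $W(y)$ equals $1-6y^2+6|y|^3$ for $|y|\le\frac12$ and $2(1-|y|)^3$ for $\frac12\le|y|\le1$. Separated sources are at distance at least $4\pi/M$.

All statements apply to both designs. We use the variable $u=b\phi$ on a circle of length $2\pi b$ and write $s=\sum_js_je_{u_j}$. For a finitely supported $\mathbb C^T$-valued measure $y$, put

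$$\|y\|_1=\sum_u|y(u)|,\qquad (Ay)_q=\sum_ue^{\mathrm iqu/b}y(u),\qquad (A^*p)(u)=\sum_qw_qe^{-\mathrm iqu/b}p_q .$$

Thus $x=As+z$. Since $|q/b|\le4$, the Cauchy–Schwarz and Bernstein inequalities give

$$\|A^*p\|_\infty\le C\|p\|,\qquad \|(A^*p)^{(l)}\|_\infty\le4^l\|A^*p\|_\infty .\tag{3.1}$$

### 3.2 Grids and $\ell_1$ Regularization

The grid $G$ has $N$ equally spaced points. Its step $h=2\pi b/N$ satisfies $1/(2F)\le h\le2/F$. The two forms of the LASSO, over measures $y$ on $G$, are

$$\min_y\ \tfrac12\|x-Ay\|^2+\lambda\|y\|_1,\tag{3.2}$$

$$\min_y\ \|y\|_1\quad\text{subject to}\quad\|x-Ay\|\le\delta,\tag{3.3}$$

with $\lambda,\delta>0$. In Design U, up to scaling, these are (4.24) and, for $T=1$, (6.62) of (Panahi 2010).

If $\hat s$ solves (3.2), then $p=(x-A\hat s)/\lambda$ and $\eta=A^*p$ satisfy

$$|\eta|\le1\ \text{on }G,\qquad \eta(u)=\hat s(u)/|\hat s(u)|\ \text{whenever }\hat s(u)\neq0.\tag{3.4}$$

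The map $A$ takes grid measures onto the data space, so Slater's condition holds for (3.3). Hence every nonzero solution of (3.3) has residual norm $\delta$ and solves (3.2) for some $\lambda>0$.

For sources off the grid we use the linear map $\Pi$ defined by $\Pi e_{g+\theta h}=(1-\theta)e_g+\theta e_{g+h}$, where $g\in G$ and $0\le\theta\le1$. It fixes grid measures, and

$$\|\Pi(e_u-e_{u'})\|_1\le2|u-u'|/h.\tag{3.5}$$

## 4 CONSISTENCY ANALYSIS

The usual argument bounds the Bregman distance between the estimate and the true sources (Burger and Osher 2004). On a grid, this multiplies both the noise and the regularization bias by $F^2$. We compare instead with a gridless solution at the same $\lambda$. Its bias is a displacement of each source, which costs only a factor $F$. Splitting the error at a regularized solution is a known device, see (Jin and Lorenz 2010, Li and Tang 2020).

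### 4.1 The Beam Pattern

We have $(A^*As)(u)=\sum_jk(u-u_j)s_j$, with the following conventions.

In Design U, $k(u)=\sin(m\phi/2)/(m\sin(\phi/2))$. In Design P, $k=S^4$ on the real line, and sums of translates of $k$ include all periodic copies of the sources. This follows from Poisson summation, because $S^4$ is the Fourier transform of the density $W(\xi/4)/3$. The sources and their copies are then at least $\pi$ apart.

In both designs $k(u)=\mathbb E\cos(\xi u)$ for a random variable with $\mathbb E\xi^2=4/3$ and $\mathbb E\xi^4\le4.8$. Therefore

$$\begin{gathered}
1-\tfrac23u^2\le k(u)\le1-\tfrac23u^2+\tfrac15u^4,\qquad |k'(u)|\le\tfrac43|u|,\qquad -k'(u)/u\ge\tfrac43-0.8u^2,\\
|k''(u)|\le\tfrac43,\qquad -k''(u)\ge\tfrac43-2.4u^2,\qquad |k'''(u)|\le4.8|u|.
\end{gathered}\tag{4.1}$$

Put $r=0.06$, $U_j=[u_j-\frac12,u_j+\frac12]$ and $k_l(u)=\max_{|d|\le r}|k^{(l)}(u-d)|$.

**Lemma 1.** *Let the sources be separated. On $U_j$, the sums $\sum_{i\ne j}k_l(u-u_i)$ for $l=0,1,2,3$ are at most $0.01$, $0.05$, $0.3$ and $1.7$, respectively. Outside all the $U_j$,*

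$$\sum_i|k(u-u_i)|\le0.88,\qquad\sum_ik_1(u-u_i)\le1.7.$$

*Proof.* In Design U, summation by parts gives $|k^{(l)}(u)|\le C/|u|$ for $|u|\le\pi b$ and $l\le3$. All sources except the nearest therefore contribute at most $C/C_0$ in total. The nearest contributes at most $\sqrt{4/3}$ to the sum of $k_1$. At distance at least $1/2$ it contributes at most $0.846$ to the sum of $|k|$. This uses (4.1), the monotonicity of the main lobe, and the bound $1/2$ on the side lobes. The claims follow for large $C_0$.

Consider Design P. For $u\ge2.58$ we have $|S|\le0.22$ and $|S'|\le\sqrt{1+u^2}/u^2\le0.42$. Also $|S''|\le1/3$ and $|S'''|\le1/4$ everywhere. Insert these bounds in

$$k'=4S^3S',\quad k''=12S^2S'^2+4S^3S'',\quad k'''=24SS'^3+36S^2S'S''+4S^3S'''.$$

Since $\pi-0.56>2.58$, each of the two neighbors of $u_j$ contributes at most $0.0024$, $0.018$, $0.117$ and $0.65$ on $U_j$. For $u\ge5$, Leibniz's rule gives $|k^{(l)}(u)|\le5^lu^{-4}$. The remaining sources thus contribute at most

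$$2\cdot5^l\sum_{i\ge2}(\pi i-0.56)^{-4}\le0.0025\cdot5^l.$$

This proves the first claim.

Outside the intervals, let $\frac12\le d\le d'$ be the distances to the two enclosing sources, so that $d+d'\ge\pi$. If $d\le1$, then $k(d)+k(d')\le0.846+0.024$. If $d\ge1$, the sum is at most $0.51+0.17$. Moreover, Cauchy–Schwarz gives $k'(u)^2\le\frac23(1-k(2u))\le\frac23$. The other sources add at most $0.01$ and $0.05$ to the two sums, as above. □

The dual functions that we meet have the form

$$\eta(u)=\sum_j\Big[\alpha_jk(u-u_j)+\beta_j\int_0^1k'(u-u_j-\theta d_j)\,d\theta\Big]+\nu(u),\tag{4.2}$$

where $\alpha_j,\beta_j\in\mathbb C^T$, $|d_j|\le r$, and $|\nu^{(l)}|\le0.001$ for $l\le2$. Let $g_j$ denote (4.2) with its $j$th bracket removed.

**Lemma 2.** *Suppose that the sources are separated, $|\alpha_j|\le1.025$ and $|\beta_j|\le0.052$ for all $j$. Then $|\eta|\le0.995$ outside the intervals $U_j$, and also on each $U_j$ with $|\alpha_j|\le0.94$. On every other $U_j$,*

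$$|\eta|\ge0.7,\qquad\langle\alpha_j,\eta/|\eta|\rangle\ge0.93,\qquad|\eta|''\le-0.05 .$$

*Proof.* Outside the intervals, $|\eta|\le1.025\cdot0.88+0.052\cdot1.7+0.001<0.995$.

On $U_j$, Lemma 1 gives $|g_j|\le0.014$, $|g_j'|\le0.068$ and $|g_j''|\le0.397$. Write $\eta=\alpha_jk(u-u_j)+f$. By (4.1),

$$|f|\le0.053,\qquad|f'|\le0.14,\qquad|f''|\le0.54 .$$

This settles the case $|\alpha_j|\le0.94$.

Otherwise, $k(u-u_j)\ge5/6$ gives $|\eta|\ge0.73$. Let $\perp$ denote the component orthogonal to $\eta(u)$. Then $|\alpha_j^\perp|\le\frac65|f|\le0.064$, and so $\langle\alpha_j,\eta/|\eta|\rangle\ge0.93$. Also $|(\eta')^\perp|\le\frac23\cdot0.064+0.14\le0.183$. Hence

$$|\eta|''=\Big\langle\frac\eta{|\eta|},\eta''\Big\rangle+\frac{|(\eta')^\perp|^2}{|\eta|}\le-0.93\cdot0.73+0.54+0.05<-0.05 .\qquad\square$$

### 4.2 Representation of the Gridless Solution

Following (Li and Tang 2020), we fit one point mass to each source. Restricting the positions to small intervals allows us to do so with no condition on the amplitudes. Given points $\tau_j$, write

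$$\rho(u)=\min\big(1,\ \min_j\operatorname{dist}(u,\tau_j)\big).$$

**Lemma 3.** *Let the sources be separated, and let $\|A^*z_0\|_\infty\le c_0\lambda$, where $c_0=10^{-5}$. There is a measure $\mu=\sum_j\mu_je_{\tau_j}$ with $|\tau_j-u_j|\le r$ such that*

$$|s_j-\mu_j|\le1.025\lambda,\qquad|\mu_j|\,|\tau_j-u_j|\le0.052\lambda .\tag{4.3}$$

*For $p_0=(A(s-\mu)+z_0)/\lambda$, the function $\eta_0=A^*p_0$ satisfies the hypotheses of Lemma 2, and*

$$|\eta_0|\le1-0.005\rho^2,\qquad\eta_0(\tau_j)=\mu_j/|\mu_j|\ \text{ whenever }\mu_j\ne0.\tag{4.4}$$

*Proof.* Minimize $\frac12\|A(s-\mu)+z_0\|^2+\lambda\sum_j|\mu_j|$ over $\mu_j\in\mathbb C^T$ and $d_j=\tau_j-u_j\in[-r,r]$. A minimizer exists by coercivity and compactness. By (3.1), $\eta_0$ has the form (4.2) with

$$\alpha_j=(s_j-\mu_j)/\lambda,\qquad\beta_j=\mu_jd_j/\lambda,\qquad\nu=A^*z_0/\lambda.$$

Let $\bar\alpha=\max|\alpha_j|$ and $\bar\beta=\max|\beta_j|$. On $U_j$, Lemma 1 gives

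$$|g_j|\le E_0:=0.01\bar\alpha+0.05\bar\beta+0.001,\qquad|g_j'|\le E_1:=0.05\bar\alpha+0.3\bar\beta+0.001 .$$

If $\mu_j=0$, every admissible $\tau_j$ is optimal. Hence $|\eta_0|\le1$ on $[u_j-r,u_j+r]$, and $|\alpha_j|\le1+E_0$.

If $\mu_j\ne0$, put $v_j=\mu_j/|\mu_j|$. Optimality in $\mu_j$ says that $\eta_0(\tau_j)=v_j$, that is,

$$k(d_j)\alpha_j=\Big(1+\frac{|\mu_j|}\lambda(1-k(d_j))\Big)v_j-g_j(\tau_j).\tag{4.5}$$

In both cases (4.1) yields $0.997|\alpha_j|\le1+0.04\bar\beta+E_0$. Therefore

$$0.987\bar\alpha\le1.001+0.09\bar\beta.\tag{4.6}$$

For $\mu_j\neq0$, moving $\tau_j$ towards $u_j$ cannot lower the objective, so $d_j\langle\eta_0'(\tau_j),v_j\rangle\ge0$. We have $\eta_0'(\tau_j)=s_jk'(d_j)/\lambda+g_j'(\tau_j)$, and $-k'(d)/d\ge1.33$ for $|d|\le r$. It follows that

$$|\beta_j|+|d_j|\langle\alpha_j,v_j\rangle\le E_1/1.33 .\tag{4.7}$$

We use (4.7) twice. First, bounding its second term below by $-r\bar\alpha$ gives $\bar\beta\le0.13\bar\alpha+0.001$. With (4.6), this implies $\bar\alpha\le1.03$ and $E_0\le0.02$. By (4.5), $\langle\alpha_j,v_j\rangle\ge0.98$.

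The second term of (4.7) is thus nonnegative, and so $1.03\bar\beta\le0.05\bar\alpha+0.001$. Hence $\bar\beta\le0.052$, and (4.6) gives $\bar\alpha\le1.025$. This proves (4.3), makes Lemma 2 applicable, and gives $E_1\le0.068$.

If $\mu_j\ne0$, (4.7) now gives $|d_j|\le0.053<r$. The position is interior, so $|\eta_0|'(\tau_j)=0$. Lemma 2 gives (4.4) on $U_j$.

If $\mu_j=0$ and $|\alpha_j|>0.94$, the outward derivative of $|\eta_0|$ at $u_j\pm r$ is at most $-0.93\cdot1.33r+0.068<0$. By concavity, the maximum over $U_j$ lies within distance $r$ of $u_j$, where $|\eta_0|\le1$. We take $\tau_j$ to be the maximizer. This leaves $\mu$ unchanged and gives (4.4) on $U_j$.

At all remaining points $|\eta_0|\le0.995$. □

**Noiseless solution.** For $z_0=0$, equations (3.1), (4.3) and (4.4) give

$$\|p_0\|^2=\langle\eta_0,s-\mu\rangle/\lambda\le\sum_j(|\alpha_j|+4|\beta_j|)\le2n.\tag{4.8}$$

Letting $\lambda\to0$ along a subsequence, we obtain $p_*$ and $\eta_*=A^*p_*$ with

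$$\|p_*\|^2\le2n,\qquad\eta_*(u_j)=s_j/|s_j|,\qquad|\eta_*|\le1-0.005\rho^2,\tag{4.9}$$

where now $\tau_j=u_j$. This is a certificate of the kind constructed in (Candès and Fernandez-Granda 2014).

### 4.3 Consistency Conditions on a Grid

Let $\mu=\sum_j\mu_je_{\tau_j}$ with $|\tau_j-u_j|\le r$, and let $y$ be a grid measure. Define

$$\begin{gathered}
P_j=\sum_{u\in U_j}y(u)-\mu_j,\qquad Q_j=\sum_{u\in U_j}(u-\tau_j)y(u),\qquad H=\sum_j(|P_j|+|Q_j|),\\
D=\sum_u\rho(u)^2|y(u)|,\qquad V=\sum_{\rho(u)\ge h}\rho(u)|y(u)|.
\end{gathered}$$

Note that $V\le D/h$. The first estimate below is the local moment argument used in (Tang *et al.* 2015).

**Lemma 4.** *For separated sources,*

$$H\le C\big(\sqrt n\,\|A(y-\mu)\|+D\big),\qquad\|y-\Pi\mu\|_1\le CF(H+V).$$

*Proof.* We seek $\psi=\sum_j[a_jk(\cdot-\tau_j)+a_j'k'(\cdot-\tau_j)]$ with $\psi(\tau_j)=P_j/|P_j|$ and $\psi'(\tau_j)=Q_j/|Q_j|$, where $0/0=0$. The system has diagonal entries $1$ and $-4/3$. By Lemma 1, the absolute row sums of the remaining terms are at most $0.06$ and $0.35$. A solution with bounded coefficients therefore exists.

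Lemma 1 and (3.1) give $\|\psi\|_\infty+\|\psi''\|_\infty\le C$. Also $\psi=A^*p$ for a vector $p$ with

$$\|p\|^2=\sum_j\big[\langle a_j,\psi(\tau_j)\rangle-\langle a_j',\psi'(\tau_j)\rangle\big]\le Cn .$$

Use Taylor's formula on each $U_j$, and $\rho\ge0.44$ elsewhere. This gives $|\langle\psi,y-\mu\rangle-H|\le CD$, and the first estimate follows.

Let $G_j$ consist of the one or two grid points at distance less than $h$ from $\tau_j$. The mass of $y$ outside these sets is at most $V/h$. Let $V_j$ be the contribution of $U_j$ to $V$. On $G_j$, the measure $y-\Pi\mu$ has sum of norm at most $|P_j|+V_j/h$, and first moment about $\tau_j$ of norm at most $|Q_j|+V_j$. A measure on $G_j$ with sum $a$ and first moment $a'$ has $\ell_1$ norm at most $|a|+2|a'|/h$. Summing proves the second estimate. □

**Theorem 1.** *Let $n\ge0$ sources be separated, on or off the grid. Suppose that $z=z_0+z_1$ with $\|A^*z_0\|_\infty\le c_0\lambda$ and $\|z_1\|\le\varepsilon$. Put*

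$$R=\frac{\varepsilon^2}\lambda+\frac1{F^2}\sum_{u_j\notin G}|s_j|.$$

*Every solution of (3.2) satisfies*

$$\|\hat s-\Pi s\|_1\le C(nF\lambda+F^2R).$$

*There is an absolute constant $c_1>0$ such that the term $F^2R$ can be omitted when $R\le c_1\lambda$.*

*Proof.* Take $\mu,p_0,\eta_0$ from Lemma 3 and $p,\eta$ from (3.4), and set $y=\hat s$. Then $\lambda(p-p_0)=z_1-A(\hat s-\mu)$. Pairing with $p-p_0$ gives

$$\lambda\|p-p_0\|^2+\langle\eta-\eta_0,\hat s\rangle=\langle z_1,p-p_0\rangle+\langle\eta-\eta_0,\mu\rangle.\tag{4.10}$$

By (3.4) and (4.4), $\langle\eta-\eta_0,\hat s\rangle\ge0.005D$.

Since $h\le1/8$, (3.1) and (3.4) imply $\|\eta\|_\infty\le2$. Linear interpolation between grid points then gives $|\eta(u)|\le1+16h\operatorname{dist}(u,G)$. By (4.3), the product $|\mu_j|\operatorname{dist}(\tau_j,G)$ is at most $\lambda$ if $u_j\in G$, and at most $h(|s_j|+\lambda)$ otherwise. Hence

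$$\langle\eta-\eta_0,\mu\rangle\le C\Big(\frac{n\lambda}F+\frac1{F^2}\sum_{u_j\notin G}|s_j|\Big).$$

Applying Young's inequality in (4.10), we obtain

$$\lambda\|p-p_0\|^2+D\le C(R+n\lambda/F).\tag{4.11}$$

In particular $\|A(\hat s-\mu)\|^2\le C\lambda(R+n\lambda)$. Lemma 4 now gives $H\le C(n\lambda+R)$, while $V\le D/h\le C(n\lambda+FR)$. By (3.5) and (4.3), $\|\Pi(s-\mu)\|_1\le CnF\lambda$. The first claim follows from the second estimate of Lemma 4.

Suppose that $R\le c_1\lambda$. If $n\ge c_1F$, then $F^2R\le nF\lambda$ and we are done. Otherwise, (4.11) and (3.1) show that $\eta-\eta_0$ and its first two derivatives are at most $C\sqrt{c_1}$.

For small $c_1$, Lemma 2 implies that $|\eta|<1$ except on intervals $U_j$ where $|\eta|$ is strictly concave. By (3.4), each such interval contains at most two support points of $\hat s$, and they are adjacent. Their unit directions differ by at most $8h\le1$, so they have a nonnegative inner product. If one of the points is at distance at least $h$ from $\tau_j$, then both lie weakly on the same side of $\tau_j$. Consequently $V_j\le2|Q_j|$ in every case. Thus $V\le2H\le Cn\lambda$, and Lemma 4 completes the proof. □

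### 4.4 A Large Number of Sensors

**Corollary 1.** *Let the sources be separated, and let the noise entries be independent circular Gaussian variables of variance $\sigma^2$. Take*

$$\lambda=C'\Big(\sigma\sqrt{\frac{\log m}m}+\frac1{F^2}\sum_{u_j\notin G}|s_j|\Big),$$

*where $C'$ is a sufficiently large absolute constant. With probability at least $1-m^{-2}$, every solution of (3.2) satisfies $\|\hat s-\Pi s\|_1\le CnF\lambda$. In particular, for fixed $\sigma$ and fixed sources at any distinct electrical angles, this error tends to zero almost surely if $m\to\infty$, $N/m\to\infty$ and $N=o(m^{3/2}/\sqrt{\log m})$.*

*Proof.* Each entry of $(A^*z)(u)$ has variance $v\le C\sigma^2/m$. Jensen's inequality gives $\mathbb E\exp(|A^*z(u)|^2/(2v))\le2$. Apply a union bound on a mesh of $O(m)$ points with step at most $1/4$, and then (3.1). This gives $\|A^*z\|_\infty\le C\sigma\sqrt{\log m/m}$ with the stated probability. Now use Theorem 1 with $z_1=0$. Fixed distinct angles are separated for large $m$, so the last claim follows from the Borel–Cantelli lemma. □

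This extends the large array theorem of (Panahi 2010) to growing grids and to sources off the grid.

### 4.5 High SNR Consistency

We now prove the main result.

**Theorem 2.** *Let $n\ge1$ separated sources lie on the grid, with arbitrary waveforms and any number of snapshots. If $\|z\|\le\varepsilon\le\delta$, every solution of (3.3) satisfies*

$$\|\hat s-s\|_1\le C\sqrt n\,\Big(F\delta+\frac{F^2\varepsilon^2}\delta\Big).\tag{4.12}$$

*There is an absolute constant $C_1\geq1$ such that the second term can be omitted when $\delta\ge C_1\sqrt n\,\varepsilon$. In particular, the choice $\delta=C_1\varepsilon\sqrt{\min(F,n)}$ gives*

$$\|\hat s-s\|_1\le C\varepsilon F\sqrt{n\min(F,n)}\le C\varepsilon\sqrt n\,F^{3/2}.\tag{4.13}$$

*Proof.* Since $s$ is feasible, $\|\hat s\|_1\le\|s\|_1$ and $\|A(\hat s-s)\|\le2\delta$. Define $D$ with $\mu=s$ and $y=\hat s$. By (4.9),

$$0.005D+\big(\|s\|_1-\|\hat s\|_1\big)\le\langle\eta_*,s-\hat s\rangle\le C\sqrt n\,\delta.\tag{4.14}$$

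Lemma 4 gives the usual bound $C\sqrt nF^2\delta$. This proves (4.12) when $\delta\le C_2\varepsilon$, for any fixed $C_2$. If $\hat s=0$, all claims follow from (4.14). We may therefore assume that $\delta\ge C_2\varepsilon$ with $C_2$ large, and that $\hat s$ solves (3.2) for some $\lambda$, with residual norm $\delta$.

We first bound $\Theta=\sum_j\min(|s_j|,\lambda)$. Put

$$\zeta=\sum_j\min(|s_j|,\lambda)\frac{s_j}{|s_j|}e_{u_j}.$$

Lemma 1 gives $\|A\zeta\|^2\le1.01\lambda\Theta\le1.01n\lambda^2$. Comparing the objective (3.2) at $\hat s$ and at $s-\zeta$, we find

$$\tfrac12\delta^2+\lambda\|\hat s\|_1\le\tfrac12\varepsilon^2+\varepsilon\lambda\sqrt{1.01n}+0.505\lambda\Theta+\lambda\|s\|_1-\lambda\Theta .$$

Together with (4.14) and $\varepsilon\le\delta$, this yields $\Theta\le C\sqrt n\,\delta$.

Call a source weak if $|s_j|\le c_0\lambda/2$. Let $z_0$ be the data generated by the weak sources. By Lemma 1, $\|A^*z_0\|_\infty\le c_0\lambda$. The weak sources have total mass at most $\Theta$, and the number $n'$ of other sources satisfies $n'\lambda\le C\Theta$. Apply Theorem 1 to these $n'$ sources, with $z_1=z$. It gives

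$$\|\hat s-s\|_1\le C(F\Theta+F^2\varepsilon^2/\lambda),\tag{4.15}$$

and the last term can be omitted if $\varepsilon^2\le c_1\lambda^2$.

It remains to bound $\lambda$ from below. In this application $p_0=A(s-\mu)/\lambda$, where $s$ includes the weak sources. The calculation (4.8) still gives $\|p_0\|^2\le2n$. By (4.11),

$$\delta=\lambda\|p\|\le\lambda\|p_0\|+\lambda\|p-p_0\|\le C(\sqrt n\,\lambda+\varepsilon).$$

For large $C_2$ this implies $\lambda\ge c\delta/\sqrt n$. Substitution in (4.15) proves (4.12). If $\delta\ge C_1\sqrt n\,\varepsilon$ with $C_1\ge C_2$ large enough, then also $\varepsilon^2\le c_1\lambda^2$, which proves the second claim. Finally, (4.13) follows from the second claim when $n\le F$, and from (4.12) when $n>F$. □

Since $w_q\le C/m$ and $n\le m$, a single snapshot with $\|z\|_2\le\varepsilon_2$ can thus be processed with error at most $CF^{3/2}\varepsilon_2$. For the same noise, Theorem 1.5 of (Candès and Fernandez-Granda 2014) gives $CF^2\varepsilon_2$.

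## 5 THEORETICAL LOWER BOUNDS

The two terms of (4.12) have different causes. When $\lambda$ is small, noise can split a source among three grid points. When $\lambda$ is large, neighboring sources displace each other. The latter effect is the natural shift of (Duval and Peyré 2015). We combine both effects in one example.

### 5.1 An Explicit Regularization Path

Fix an integer $F$ and let $m\to\infty$ through odd values, with $N=Fm$. In this subsection $k$ and $h$ denote the limiting pattern and step. They are $S(u)^4$ and $\pi/(4F)$ in Design P, and $S(2u)$ and $\pi/(2F)$ in Design U. Lemmas 1 and 2 hold for these patterns on the line, with the same proofs. Put

$$\partial=h^{-2}(e_{-h}-2e_0+e_h).$$

**Lemma 5.** *For sufficiently small $h$ there are $\alpha_h\in[1,3]$ and $\gamma_h\in(0,1]$ such that $f_h=k*(\alpha_he_0+\gamma_h\partial)$ equals $1$ at $0,\pm h$ and has modulus less than $1$ elsewhere on $h\mathbb Z$.*

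*Proof.* Write $m_i=\mathbb E\xi^i$ and $\gamma=m_2/m_4$. Solve $f_h(0)=f_h(h)=1$ for the two coefficients. As $h\to0$,

$$\alpha_h\to\alpha=(1-\gamma m_2)^{-1},\qquad\gamma_h\to\alpha\gamma,\qquad f_h\to f=\alpha(k+\gamma k'').$$

The last convergence is uniform on $\mathbb R$ and locally uniform on $\mathbb C$. The Taylor inequalities for the cosine give

$$f(u)\le1+\alpha u^4\Big[\frac{m_4-\gamma m_6}{24}+\frac{\gamma m_8-m_6}{720}u^2+\frac{m_8}{40320}u^4\Big].$$

In Design P, $(m_4,m_6,m_8)=(\frac{24}5,\frac{544}{21},\frac{7936}{45})$, $\gamma=\frac5{18}$ and $\alpha=\frac{27}{17}$. The bracket is negative for $u^2\le2$. For $u^2\ge2$, the bounds $k\le\frac14$ and $|k''|\le\frac43$ give $f\le\frac{67}{68}$. Everywhere $f\ge-\frac{10}{17}$.

In Design U, $m_{2i}=4^i/(2i+1)$, $\gamma=\frac5{12}$ and $\alpha=\frac94$. The bracket is negative for $u^2\le3.5$. With $v=2|u|$ we have

$$f=-\tfrac32S(v)-\tfrac{15}2S'(v)/v.$$

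For $v\ge\sqrt{14}$, the bounds $|S|\le0.22$ and $|S'|\le\sqrt{1+v^2}/v^2$ give $|f|<0.9$. For smaller $v$, if $S(v)>\frac19$ then $f\ge\frac94(S(v)-\frac59)>-1$. Otherwise $S'(v)\le0$ gives $f\ge-\frac16$.

In both designs, therefore, $|f|<1$ away from zero, $f$ vanishes at infinity, and $f^{(4)}(0)<0$. On a fixed neighborhood of zero, $f_h$ is then positive and strictly concave as a function of $u^2$, for small $h$. It equals $1$ at $u^2=0$ and $u^2=h^2$, so it is less than $1$ for larger $u^2$ in that neighborhood. Uniform convergence handles the rest of the line. □

**Lemma 6.** *Fix $n\ge4$, an integer $F\ge CL$, an integer $1\le K\le n/2$, and numbers $\varepsilon,\lambda_{\max}>0$. Put $B=\varepsilon/(3\sqrt K)$. For large odd $m$ there are $n$ separated sources on the grid and noise with $\|z\|\le\varepsilon$ such that every solution of (3.2) satisfies*

$$\|\hat s-s\|_1\ge c\,nF\lambda/L+c\,KF^2(B-\lambda)_+-o(1),\tag{5.1}$$

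$$c\sqrt n\,\lambda-o(1)\le\|x-A\hat s\|\le C\sqrt n\,\lambda+o(1),\tag{5.2}$$

$$\|\hat s\|_1\le\|s\|_1-0.9\,n\lambda+o(1).\tag{5.3}$$

*The $o(1)$ terms tend to zero as $m\to\infty$, uniformly for $0<\lambda\le\lambda_{\max}$.*

*Proof.* All waveforms equal $a$ times one unit vector, which we suppress. Form $\lfloor n/4\rfloor$ pairs and leave the other sources single. Place these groups at mutual distances tending to infinity.

Obtain $s'$ from $s$ by adding a translate of $B\partial$ at $K$ of the single sources, and set $x=As'$. Since $\langle k*\partial,\partial\rangle\le m_4\le4.8$, the limit of $\|z\|^2$ is at most $4.8KB^2<\varepsilon^2$.

We construct a candidate $y=s'-\lambda\chi$, one group at a time, on the line.

*Single sources.* For an unperturbed source at zero, take $\chi=e_0$. For a perturbed one, take

$$\chi=(1-\theta)e_0+\theta(\alpha_he_0+\gamma_h\partial),\qquad\theta=\min\big(1,B/(\lambda\gamma_h)\big).$$

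Then $k*\chi=(1-\theta)k+\theta f_h$, and $y(\pm h)=h^{-2}(B-\lambda\gamma_h)_+$. These two masses vanish unless $\theta=1$.

*Pairs.* Put the sources at $0$ and $-\Delta$, with $\Delta\in h\mathbb Z$. In Design P take $\Delta$ within $h$ of $4$, noting that $0.003<k'(4)<0.004$. In Design U take $\Delta$ within $h$ of a multiple $\pi i\in[C_0L,2C_0L]$, noting that $k'(\pi i)=1/(\pi i)$. Both choices give separated sources. Set

$$\chi=\alpha(e_0+e_{-\Delta})+\frac\beta h(e_0-e_h+e_{-\Delta}-e_{-\Delta-h}).$$

Choose $\alpha,\beta$ so that $k*\chi=1$ at $0$ and $h$. By symmetry, the same then holds at $-\Delta$ and $-\Delta-h$. The two equations are

$$\frac\beta\alpha=\frac{k'(\Delta)+O(h)}{4/3+k''(\Delta)+O(h)},\qquad\alpha(1+k(\Delta))-\beta(k'(\Delta)+O(h))=1 .$$

For $F\ge CL$ they give $0.9\le\alpha\le1.025$ and $c/L\le\beta\le0.052$. Lemma 2, with $d_j=\pm h$, shows that $|k*\chi|<1$ at all other grid points. The candidate has mass $\lambda\beta/h$ at $h$ and at $-\Delta-h$.

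*Properties of the candidate.* Choose $a$ so large that $y\ge0$ for all $\lambda\le\lambda_{\max}$. The masses just computed give (5.1) for $y$. The coefficients of $\chi$ sum to at least $0.9n$, which gives (5.3). For each group, $1\le\langle k*\chi,\chi\rangle\le C$. The lower bound follows from Cauchy–Schwarz and $(k*\chi)(0)=1$, and the upper bound from the bounds on $m_2$ and $m_4$. This gives (5.2) for $y$.

*Transfer to the finite array.* Let $J$ consist of the three grid points centered at each single source and the four points used for each pair. Place $y$ and $\chi$ at the corresponding indexes of the finite grid. Put $p_0=A\chi$ and $\eta_0=A^*p_0$.

The finite beam patterns converge locally to $k$ and are bounded by $C/\operatorname{dist}(u,0)$. Also, $\chi$ depends on $\lambda$ only through $\theta\in[0,1]$. Hence, uniformly in $\lambda$:

- $\eta_0=1+o(1)$ on the support of $y$;
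- $|\eta_0|\le1+o(1)$ on $J$;
- $|\eta_0|\le1-\omega$ on $G\setminus J$, for some $\omega>0$ independent of $m$.

For any solution $\hat s$ we have $\lambda(p-p_0)=A(y-\hat s)$ and $\|\hat s\|_1\le\|s'\|_1$. The calculation (4.10) therefore gives

$$\lambda^{-1}\|A(\hat s-y)\|^2+\omega\sum_{u\notin J}|\hat s(u)|\le o(1).$$

The Gram matrix of $A$ on $J$ converges to a block diagonal matrix. This limit is positive definite, because $k$ is the Fourier transform of a probability density. Thus $\|\hat s-y\|_1\to0$ uniformly for $\lambda\le\lambda_{\max}$, and the three estimates pass to $\hat s$. □

### 5.2 Limits of Regularization Parameter Selection

**Theorem 3.** *Let $n\ge4$, let $F\ge CL$ be an integer, let $N=Fm$, and let $\varepsilon>0$.*

*(a) Fix $\delta\ge\varepsilon$. For all sufficiently large odd $m$ there are $n$ separated sources on the grid and noise with $\|z\|\le\varepsilon$ such that every solution of (3.3) satisfies*

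$$\|\hat s-s\|_1\ge c\sqrt n\,\Big(\frac{F\delta}L+\frac{F^2\varepsilon^2}\delta\,\mathbf 1\{\delta\le c\sqrt n\,\varepsilon\}\Big).$$

*(b) For all sufficiently large odd $m$ there is one such choice of sources and noise for which every solution of (3.2) or (3.3), for every $\lambda>0$ and every $\delta>0$, satisfies*

$$\|\hat s-s\|_1\ge\frac cL\,\varepsilon F\sqrt{n\min(F,n)} .$$

*Proof.* As $\lambda$ increases, the $\ell_1$ norm of a solution of (3.2) cannot increase and its residual cannot decrease (Panahi 2010, Theorem 3 and (4.21)).

(a) Choose $\lambda_{\max}$ so that the lower bound in (5.2) at $\lambda_{\max}$ exceeds $\delta$. Then $\|x\|>\delta$, and each solution of (3.3) solves (3.2) for some $\lambda\le\lambda_{\max}$. By (5.2), $\lambda\asymp\delta/\sqrt n$. The first term of (5.1) gives the first claimed term, for any $K$.

Let $c_2$ be a small absolute constant. If $c_2n\varepsilon^2/\delta^2\ge1$, take $K=\lfloor c_2n\varepsilon^2/\delta^2\rfloor$. Then $\lambda\le B/2$. The second term of (5.1) is at least $cF^2\varepsilon\sqrt K$, which gives the second claimed term.

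(b) Take $K=\lceil n/F\rceil$, so that $K\asymp n/\min(F,n)$. For $\lambda\le B/2$, (5.1) gives an error of at least

$$cF^2\varepsilon\sqrt K\ge c\,\varepsilon F\sqrt{n\min(F,n)}.$$

For $B/2\le\lambda\le\lambda_{\max}$ it gives $c\,nFB/L$, which has the claimed order. For larger $\lambda$, and for the zero solution of (3.3), monotonicity and (5.3) give an error of at least $0.9n\lambda_{\max}-o(1)$. This suffices when $\lambda_{\max}$ is large. Every nonzero solution of (3.3) solves (3.2), so all cases are covered. □

Part (b) applies to any rule for selecting the parameter, including a rule that knows the true sources. For comparison we record the error of the best estimator. Its exponent agrees with the lower bound in (Morgenshtern and Candès 2016).

**Theorem 4.** *Suppose that the grid can hold $n$ separated sources. Over all such sources and all noise with $\|z\|\le\varepsilon$, the minimax $\ell_1$ error lies between $c\,\varepsilon\sqrt nF$ and $C\varepsilon\sqrt nF$.*

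*Proof.* Let $s$ and $y$ be two members of the class consistent with the same data, labeled so that $\|y\|_1\le\|s\|_1$. The argument for (4.14), together with Lemma 4, gives $D+H\le C\sqrt n\,\varepsilon$. Each $U_j$ contains at most one point of $y$, so $V\le H+CD$. Hence $\|y-s\|_1\le C\varepsilon\sqrt nF$. An estimator returning any consistent member attains the upper bound.

For the lower bound, take $n$ sources of equal amplitude $a$ and let $y$ be their shift by one grid step. Then $\|y-s\|_1=2na$, while $\|A(y-s)\|\le4h\|As\|\le Ca\sqrt n/F$. With $a=c\,\varepsilon F/\sqrt n$, the two signals can produce the same data. □

## 6 CONCLUSION

For separated sources on a uniform grid and noise of bounded Euclidean norm, the analysis shows the following.

- Choosing the tolerance larger than the noise level by a factor of order $\sqrt{\min(F,n)}$ gives an error of at most $C\varepsilon F\sqrt{n\min(F,n)}$.
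- Under the conditions of Theorem 3, this order cannot be improved by any parameter selection. The bounds match up to a constant in Design P and up to a factor of order $\log(2n)$ in Design U.
- In Design P, under the same conditions, the worst case order is determined for every $\delta\ge\varepsilon$ outside the transition range $c\sqrt n\,\varepsilon\le\delta\le C_1\sqrt n\,\varepsilon$.

### 6.1 Suggestions For Future Work

- Is the logarithmic separation necessary for the exponent $3/2$ when no window is used?
- How far can the separation constant be reduced by another window?

## Bibliography

Azaïs, J.-M., de Castro, Y. and Gamboa, F. (2015). Spike detection from inaccurate samplings. *Applied and Computational Harmonic Analysis*, **38**(2), 177–195.

Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems*, **20**(5), 1411–1421.

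Candès, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics*, **67**(6), 906–956.

Duval, V. and Peyré, G. (2015). Sparse spikes deconvolution on thin grids. arXiv:1503.08577.

Fernandez-Granda, C. (2013). Support detection in super-resolution. arXiv:1302.3921.

Fernandez-Granda, C. (2016). Super-resolution of point sources via convex programming. *Information and Inference*, **5**(3), 251–303.

Jin, B. and Lorenz, D. A. (2010). Heuristic parameter-choice rules for convex variational regularization based on error estimates. arXiv:1001.5346.

Li, Q. and Tang, G. (2020). Approximate support recovery of atomic line spectral estimation: a tale of resolution and precision. *Applied and Computational Harmonic Analysis*, **48**(3). arXiv:1612.01459.

Malioutov, D., Cetin, M. and Willsky, A. S. (2005). A sparse signal reconstruction perspective for source localization with sensor arrays. *IEEE Transactions on Signal Processing*, **53**(8), 3010–3022.

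Morgenshtern, V. I. and Candès, E. J. (2016). Super-resolution of positive sources: the discrete setup. *SIAM Journal on Imaging Sciences*, **9**(1), 412–444.

Panahi, A. (2010). Consistency analysis and regularization parameter selection for direction-of-arrival estimation based on compressed sensing techniques. Report EXE037/2010, Chalmers University of Technology.

Tang, G., Bhaskar, B. N. and Recht, B. (2015). Near minimax line spectral estimation. *IEEE Transactions on Information Theory*, **61**(1), 499–512.
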